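\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{theorem}[proposition]{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Hull}{A_{\mathrm{hull}}}
\DeclareMathOperator{\Exp}{\mathbf{E}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\key}{key}

\begin{document}

\title{Unlabeled data help to learn convex sets\\ if and only if the dimension is at least four}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the dimensions $d$ in which knowing the unlabeled distribution helps
to learn convex subsets of $\R^d$. For $d \le 3$ it is worth only a constant
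factor. Under \emph{every} distribution, the convex hull of the positive examples
is minimax optimal, up to absolute constants in the error and the sample size,
among all algorithms that know the distribution. For $d \ge 4$ no
distribution-independent algorithm has this property. Whatever constant factor is
conceded in the error, knowing the distribution can reduce the number of labels
from $m^{1+\gamma}$ to $m$, for some $\gamma > 0$.

We also bound what can be gained in the error. In any fixed dimension, the hull
of $O(m)$ examples is within a factor $O(\log m)$ of the best error achievable
from $m$ examples and the distribution. For $d \ge 4$, every
distribution-independent algorithm loses a factor $\Omega(\log \log m)$.
\end{abstract}

\section{Introduction}
\label{section:introduction}

\citet{GPS19} measured the value of unlabeled data by comparing two algorithms
under the same distribution. One sees only labeled examples. The other is also
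told the distribution, as if it had unlimited unlabeled data. They proved that
the second can save a factor $\Theta(\log n)$ in labels for projections over
$\{0,1\}^n$, and that it saves nothing, up to constants, for the class of all
functions. They asked what happens for richer classes, and which quantities other
than the Vapnik-Chervonenkis dimension control this gap.

Convex subsets of $\R^d$ are a natural test for both questions. For $d \ge 2$
their Vapnik-Chervonenkis dimension is infinite. No error rate holds for all
distributions at once, so an algorithm has to be judged one distribution at a
time. The class of all functions on a finite domain is the special case of a
distribution on the vertices of a polytope. There is also an obvious algorithm
that ignores the distribution: output the convex hull of the positive examples.
It is known to be optimal for uniform distributions on smooth convex bodies. We
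ask whether it, or any other algorithm, is optimal for all distributions
simultaneously.

We show that the answer changes between dimensions three and four. Let $r(A,P,m)$
be the expected error of an algorithm $A$ with $m$ labeled examples from $P$, for
the worst convex target. Let $r^*(P,m)$ be the least value of this error over all
algorithms, including those designed for $P$. We prove three results.
\begin{enumerate}
\item For $d \le 3$ there is no gap. With an absolute constant $B$, the hull
algorithm satisfies
$$
r(\Hull,P,192m) \le B \cdot r^*(P,m)
$$
for every Borel distribution $P$ and every $m \ge 1$ (Theorem~\ref{theorem:hull}).
There is no additive term and no regularity assumption. The proof also gives a
formula for the optimal learning curve of each $P$
(Corollary~\ref{corollary:formula}).

\item For $d \ge 4$ the gap is at least polynomial. For every $L \ge 1$, every
sufficiently large $m$ and every distribution-independent algorithm $A$, some $P$
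satisfies
$$
r^*(P,m) \le \frac{12}{L}
\qquad \text{and} \qquad
r\left(A,P,\left\lfloor m^{1+3^{-L}} \right\rfloor\right) \ge \frac14
$$
(Theorem~\ref{theorem:gap}). For $d = 4$ this $P$ has a density. The separation
holds in the agnostic model as well.

\item In every fixed dimension, $r(\Hull,P,48(d+1)m) = O(\log m) \cdot r^*(P,m)$
uniformly in $P$ (Theorem~\ref{theorem:hull}). So unlabeled data never improve
the exponent of a polynomial learning rate for convex sets. For $d \ge 4$ no
distribution-independent algorithm achieves $o(\log\log m)$ in place of
$O(\log m)$, because the second result allows $L = \Theta(\log \log m)$.
\end{enumerate}

The quantity behind the upper bounds is the \emph{overlap} of the small caps of
the target. The hull makes its errors mostly on points that a halfspace of small
probability cuts off. Suppose that these caps can be arranged in groups of small
probability so that the average covered point lies in $\rho$ groups. We show that
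a fraction $\Omega(1/\log(4\rho))$ of the covered region is then hard to predict
even when $P$ is known. This step applies to every class closed under
intersection. In $\R^3$ one can always achieve $\rho = O(1)$, ultimately because a
three-dimensional polytope has only linearly many facets.

In $\R^4$ we build distributions that consist of $L$ layers. Convexity forces the
labels to be nearly monotone from one layer to the next. This in turn forces every
convex set to be nearly constant on the cells of a coarse partition. An algorithm
that knows the distribution knows the partition, and needs only a few labels per
cell. The partition depends on a hidden coloring, which a polynomially larger
sample does not reveal.

Section~\ref{section:related-work} discusses earlier work, and
Section~\ref{section:preliminaries} fixes notation and states the tools. The
separation is proved in Section~\ref{section:four} and the upper bounds in
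Section~\ref{section:hull}. Two appendices derive the forms of known geometric
facts that we use.

\section{Related work}
\label{section:related-work}

Learning under a fixed distribution was introduced by \citet{BI91}.
\citet{BLP08} conjectured that knowing the distribution saves at most a constant
factor in labels, and verified this for some classes on the real line.
\citet{DKRZ94} and \citet{DSS13} showed that the gap can be unbounded, using
classes of coordinate projections. The latter paper also bounds the gap in terms
of the Vapnik-Chervonenkis dimension, and \citet{GPS19} showed that this bound is
attained. In those examples the dimension of the domain is infinite or tends to
infinity. Our separation is for one classical class in $\R^4$.

Positive results for general classes weaken the requirement. \citet{DS11} compete
with the fixed-distribution optimum on most distributions, with respect to a given
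prior. \citet{DP26a,DP26b} compete on every distribution with error rates that can
be certified from unlabeled data. \citet{GBBGTU19} study when unlabeled data
change the learning rate. Our upper bounds compete with the unrestricted optimum
on every distribution.

Minimax rates for estimating convex sets from uniformly distributed data are
classical; see \citet{MT95} and \citet{Brunel16}. For uniform measures on convex
bodies, \citet{BL88} related the error of the hull to the \emph{wet part}, which
is the union of all small caps, and covered the wet part economically by caps.
\citet{Pafis26} extends their covering theorem to log-concave measures. For
arbitrary measures, \citet{BFGHR20} compare the hull with the wet part, and
\citet{HLO23} bound the probability that the hull misses a point in terms of the
depth of that point. These last two papers analyze the hull itself. What we add is
a matching lower bound for all algorithms under an arbitrary measure.

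Several ingredients of our proofs come from elsewhere.
Lemma~\ref{lemma:depth} is due to \citet{HLO23}, up to constants.
Lemma~\ref{lemma:grouping} is a weighted form of the shallow cutting lemma of
\citet{Matousek92}. Sampling sets at a rate matched to their multiplicity is the
standard technique for unique coverage \citep{DFHS08}, and \citet{KDR19} use
overlapping caps of a ball in a minimax lower bound. The passage from digit
strings to rectangles, and from rectangles to $\R^4$, follows the lower bound of
\citet{PT13} for $\epsilon$-nets. Nets for halfspaces have the same dimension
threshold, since they have linear size in $\R^3$ \citep{MSW90}. Layered orders
with expansion between the layers appear in \citet{Fox06}. The computation in
Lemma~\ref{lemma:convex-monotone} is of a kind familiar from tropical convexity
\citep{DS04}.

\section{Preliminaries}
\label{section:preliminaries}

We identify a set with its indicator function. Let $C_d$ be the class of closed
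convex subsets of $\R^d$, including the empty set. A distribution is a Borel
probability measure, and $d_P(f,g) = \Pr_{X \sim P}[f(X) \neq g(X)]$.

An algorithm maps a labeled sample to a classifier, measurably. The classifier
need not be convex, and the algorithm may be randomized. For a class $C$, which is
$C_d$ unless we say otherwise, define
$$
r(A,P,m) = \sup_{K \in C} \Exp\left[ d_P(A(T),K) \right]
\qquad \text{and} \qquad
r^*(P,m) = \inf_A r(A,P,m) \; .
$$
Here $T$ consists of $m$ independent points from $P$ labeled by $K$. The infimum
is taken after $P$ is fixed, so $r^*$ is the optimal error with knowledge of the
distribution. We call an algorithm \emph{distribution-independent} when it is
chosen before $P$. The algorithm $\Hull$ outputs the convex hull of the positive
examples. Its error is non-increasing in $m$.

We say that $C$ has \emph{no gap} if there are a distribution-independent
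algorithm $A$ and an integer $\kappa \ge 1$ such that
$$
r(A,P,\kappa m) \le \kappa \cdot r^*(P,m) \qquad \text{for all $P$ and all $m \ge 1$.}
$$
This is a version, for expected error, of the property that \citet{GPS19} prove
for the class of all functions.

We use two standard statistical facts.

\begin{proposition}[Two targets]
\label{proposition:two-targets}
If some $K \in C_d$ has $P(K) = p$, then $r^*(P,m) \ge p(1-p)^m/2$.
\end{proposition}

\begin{proof}
With probability $(1-p)^m$ the sample misses $K$, and the targets $K$ and
$\emptyset$ give the same labels. The errors of any classifier on these two
targets add up to at least $p$.
\end{proof}

\begin{proposition}[Majority in cells]
\label{proposition:majority}
Partition the domain into at most $N$ cells, and let $(X,Y)$ be any random labeled
example. Given $m$ independent copies, predict the majority label in each cell.
The expected error exceeds that of the best union of cells by at most $\sqrt{N/m}$.
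\end{proposition}

\begin{proof}
For a cell $c$, let $s_c = \Exp[(2Y-1)\mathbf{1}[X \in c]]$ and let
$\widehat s_c$ be its empirical version. The excess error on $c$ is $|s_c|$ if the
wrong label is chosen and zero otherwise, so it is at most $|\widehat s_c - s_c|$.
The expectation of this is at most $\sqrt{\Pr[X \in c]/m}$. Sum over $c$ and apply
the Cauchy--Schwarz inequality.
\end{proof}

We also use two geometric facts. For $K \in C_d$, the \emph{depth} of a point
$x \in K$ is
$$
\delta_K(x) = \inf \left\{ P(K \cap H) ~:~ \text{$H$ is an open halfspace containing $x$} \right\} \; .
$$
Let $q_M(x)$ be the probability that $x \notin \conv(K \cap \{X_1,\dots,X_M\})$,
where the $X_i$ are independent with distribution $P$. The expected error of
$\Hull$ on the target $K$ is $\int_K q_M \, dP$. The next two lemmas are proved in
Appendices~\ref{section:depth} and~\ref{section:grouping}.

\begin{lemma}[Deep points are covered]
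\label{lemma:depth}
For every $x \in K$ and $M \ge 0$,
$$
q_M(x) \le \exp\left(1 - \frac{M \delta_K(x)}{3(d+1)}\right) \; .
$$
\end{lemma}

\begin{lemma}[Grouping caps]
\label{lemma:grouping}
For every $d \ge 2$ there is a constant $G_d \ge 1$ with the following property.
Let $\mu$ be a finite Borel measure on $\R^d$. Take finitely many open halfspaces,
each of measure less than $t$, whose union has measure $w \ge t$. They can be
split into at most $G_d (w/t)^{\lfloor d/2 \rfloor}$ groups so that the union of
each group has measure at most $2t$.
\end{lemma}

\section{Dimension four}
\label{section:four}

In this section we fix integers $L \ge 1$ and $m \ge 8^{9^L}$. Let $n = 3^L$, and
let $b$ be the least even integer with $b \ge 2m^{1/n}$. Then $m^{1/n} \ge 2^{3n}$
and $b \le 4m^{1/n}$. It follows that
\begin{equation}
\label{equation:parameters}
b \ge 16L \; , \qquad
b^{n+1} \ge 2^{L+3} m^{1+1/n} \; , \qquad
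2^{L+1} b^{n-1} \le 2^{L-1-n} m \le \frac{m}{L^2} \; .
\end{equation}
We first define a partial order with a family of distributions on it, and then
place the order in $\R^4$.

Certain intervals of $\{1,\dots,n\}$ are called \emph{windows}. The whole set is
the window of level $L$. A window $[s,t]$ of level $j \ge 1$ has length $3\ell$,
where $\ell = 3^{j-1}$. Its \emph{children} are its first third $[s,s+\ell-1]$ and
its last third $[t-\ell+1,t]$, and these are the windows of level $j-1$. A
position $k$ is a \emph{leaf} if $\{k\}$ is a window of level $0$. There are $2^L$
leaves.

An \emph{item} with window $[s,t]$ is a pair of digit strings
$$
x = (u_1,\dots,u_t \, ; \, v_s,\dots,v_n) \; , \qquad u_k, v_k \in \{0,\dots,b-1\} \; .
$$
Thus the window is the set of positions at which both digits are present. The
level of $x$ is the level of its window. For a window $J = [s',t'] \subseteq [s,t]$,
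the \emph{restriction} $x|_J$ is the item $(u_1,\dots,u_{t'} \, ; \, v_{s'},\dots,v_n)$.
We write $y \preceq x$ if $y$ is a restriction of $x$, and $y \prec x$ if also
$y \neq x$. A Boolean function $f$ on items is \emph{monotone} if $y \preceq x$
implies $f(y) \le f(x)$.

For each leaf $k$ in its window, $x$ has a \emph{key}
$$
\key_k(x) = \left(k \, ; \, u_1,\dots,u_{k-1},\lfloor u_k/2 \rfloor \, ; \, \lfloor v_k/2 \rfloor,v_{k+1},\dots,v_n\right) \; .
$$
Let $\theta$ assign a bit to every possible key. We say that $x$ has \emph{color}
$\sigma \in \{0,1\}$ if
\begin{equation}
\label{equation:color}
u_k + v_k + \theta(\key_k(x)) \equiv \sigma \pmod 2
\end{equation}
for every leaf $k$ in its window. An item may have no color. Every restriction of
an item of color $\sigma$ has color $\sigma$.

\begin{lemma}[Restrictions are uniform]
\label{lemma:uniform}
The number of items with window $I$ and color $\sigma$ is positive and does not
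depend on $\theta$ or $\sigma$. If $x$ is uniform among them, then:
\begin{enumerate}
\item[(a)] for each window $J \subseteq I$, the restriction $x|_J$ is uniform among
the items with window $J$ and color $\sigma$;
\item[(b)] for each leaf $k \in I$, each value of $\key_k(x)$ has probability $4/b^{n+1}$;
\item[(c)] each value of $(u_1,v_n)$ has probability at most $2/b^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take an item of color $\sigma$ with window $J = [s',t']$. Extend it to $I = [s,t]$
by choosing $u_{t'+1},\dots,u_t$ and then $v_{s'-1},\dots,v_s$, in this order. At
a position that is not a leaf, all $b$ digits are allowed. At a leaf, every other
digit in \eqref{equation:color} has already been chosen, and exactly one digit of
each pair $\{2a,2a+1\}$ is allowed. So the number of extensions of color $\sigma$
depends only on $I$ and $J$. This proves (a).

A window $\{k\}$ carries $b^{n+1}$ items. Each key belongs to four of them, two of
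each color. Together with the count of extensions, this gives the first claim and
(b). Half of the items with window $\{k\}$ have color $\sigma$, and $(u_1,v_n)$ is
uniform over all items with this window. This gives (c).
\end{proof}

For $0 \le j \le L$, let $\mu_{\theta,j}$ be the following distribution on items.
Choose a color and a window of level $j$ uniformly, and then choose a uniform item
with that color and window. Let $\mu_\theta$ be the average of
$\mu_{\theta,1},\dots,\mu_{\theta,L}$.

Let $x$ be a colored item of level $j \ge 1$, with window $[s,t]$ of length $3\ell$.
Write $x^-$ and $x^+$ for its restrictions to the first and the last child. The
digits common to $x^-$ and $x^+$ are
$$
u_1,\dots,u_{s+\ell-1} \qquad \text{and} \qquad v_{t-\ell+1},\dots,v_n \; .
$$
There are $n - \ell$ of them. The \emph{cell} of $x$ consists of all items with the
same window, the same color and the same common digits. There are fewer than $2^L$
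windows of positive level. By \eqref{equation:parameters}, the number of cells is
at most $2^{L+1}b^{n-1} \le m/L^2$. Each cell has at least $b/2$ items, since the
cell of $x$ contains all extensions of $x^-$ with the color and window of $x$.

\begin{lemma}[Monotone functions respect cells]
\label{lemma:monotone}
For every monotone $f$ there is a Boolean function $g$, constant on each cell, with
$\Pr_{x \sim \mu_\theta}[f(x) \neq g(x)] \le 4/L$.
\end{lemma}

\begin{proof}
Let $a_j$ be the mean of $f$ under $\mu_{\theta,j}$. Fix $j \ge 1$ and draw $x$
from $\mu_{\theta,j}$. By Lemma~\ref{lemma:uniform}(a), a random one of $x^-$ and
$x^+$ has distribution $\mu_{\theta,j-1}$. Since $f(x^\pm) \le f(x)$,
\begin{equation}
\label{equation:increment}
\Pr[f(x) \neq f(x^-)] + \Pr[f(x) \neq f(x^+)] = 2(a_j - a_{j-1}) \; .
\end{equation}

Condition on the cell of $x$, and let $\sigma$ be its color. The remaining digits
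are $v_s,\dots,v_{t-\ell}$, which determine $x^-$, and $u_{s+\ell},\dots,u_t$,
which determine $x^+$. Every leaf of the window lies in one of its children. Hence
$x$ has color $\sigma$ if and only if both $x^-$ and $x^+$ do. So the pair
$(x^-,x^+)$ is uniform on a product set, and its two entries are independent.

On this cell, let $g$ be the more likely value of $f(x^-)$. An independent bit
cannot predict $f(x^-)$ better than $g$ does, so
$\Pr[f(x^-) \neq g(x)] \le \Pr[f(x^-) \neq f(x^+)]$. Averaging over cells and using
\eqref{equation:increment},
$$
\Pr[f(x) \neq g(x)] \le \Pr[f(x) \neq f(x^-)] + \Pr[f(x^-) \neq f(x^+)] \le 4(a_j - a_{j-1}) \; .
$$
The average of the right side over $j = 1,\dots,L$ is $4(a_L - a_0)/L \le 4/L$.
\end{proof}

We now pass to $\R^4$. To an item $x$ with window $[s,t]$, associate the rectangle
$[\alpha,\alpha'] \times [\beta,\beta']$, where
$$
\alpha = \sum_{k \le t} u_k b^{n-k} \; , \quad \alpha' = \alpha + b^{n-t} \; , \qquad
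\beta = \sum_{k \ge s} v_k b^{k-1} \; , \quad \beta' = \beta + b^{s-1} \; .
$$
The rectangle of $y$ contains the rectangle of $x$ if and only if $y \preceq x$.
Divide $[0,b^n]^2$ into $b^2$ squares of side $D = b^{n-1}$. The rectangle of $x$
lies in the square in column $u_1$ and row $v_n$, which we call the \emph{square}
of $x$. If $x$ has level $j$, define
$$
h(x) = (L+1)(\alpha,-\alpha',\beta,-\beta') + j(1,1,1,1) \in \mathbb{Z}^4
\qquad \text{and} \qquad
Q_x = \prod_{i=1}^4 \left[100^{h_i(x)}, \, 2 \cdot 100^{h_i(x)}\right] \; .
$$
Levels differ by at most $L$, and a proper restriction has a lower level. Therefore
\begin{align}
h_i(y) \le h_i(x) \text{ for all $i$} \quad & \Longrightarrow \quad y \preceq x \; , \label{equation:order-weak} \\
y \prec x \quad & \Longrightarrow \quad h_i(y) < h_i(x) \text{ for all $i$.} \label{equation:order-strict}
\end{align}
In particular $h$ is injective, and the boxes $Q_x$ are pairwise disjoint.

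The distribution $P_\theta$ draws $x$ from $\mu_\theta$ and then a uniform point of
$Q_x$. It has a density on $\R^4$. We identify a cell with the union of the boxes
of its items.

\begin{lemma}[Convex sets are nearly monotone]
\label{lemma:convex-monotone}
Choose any point $p(x) \in Q_x$ for every item $x$. Let $K \subseteq \R^4$ be convex
and let $S = \{x : p(x) \in K\}$. There is a monotone $f$ with
$\Pr_{x \sim \mu_\theta}[S(x) \neq f(x)] \le 16/b$.
\end{lemma}

\begin{proof}
Let $f(x) = 1$ if some $y \in S$ has $y \preceq x$, and $f(x) = 0$ otherwise. Then
$f$ is monotone and $f \ge S$. Call a square \emph{occupied} if it is the square of
an item of $S$. Call an occupied square \emph{extreme} if it is among the first two
or the last two occupied squares of its row, or of its column. There are at most
$8b$ extreme squares. By Lemma~\ref{lemma:uniform}(c), their total probability is
at most $16/b$. It suffices to show that $f$ and $S$ agree on all other squares.

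Suppose that $f(x) = 1$, that $x \notin S$, and that the square of $x$ is not
extreme. Some $z^0 \in S$ satisfies $z^0 \prec x$. It has the same square as $x$, so
this square is occupied. Hence there are $z^1,z^2 \in S$ in the same row as $x$, at
least two columns to its right and to its left, respectively. There are also
$z^3,z^4 \in S$ in the same column, at least two rows above and below.

For an item $z$, put $\Delta_0(z) = 0$ and $\Delta_i(z) = h_i(z) - h_i(x)$ for
$1 \le i \le 4$. We claim that
\begin{equation}
\label{equation:dominant}
\Delta_i(z^i) > \Delta_k(z^i) \qquad \text{for all distinct $i,k \in \{0,\dots,4\}$.}
\end{equation}
For $i = 0$ this is \eqref{equation:order-strict}. When we pass from $x$ to $z^1$,
the number $\alpha$ increases by more than $D$, the number $-\alpha'$ decreases,
and $\beta$ and $-\beta'$ change by at most $D$. The change of level adds the same
number, which is at least $-L$, to each of $\Delta_1,\dots,\Delta_4$. This proves
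\eqref{equation:dominant} for $i = 1$. The cases $i = 2,3,4$ are symmetric.

Consider the vectors
$$
\widehat z = \left(1, \frac{p_1(z)}{p_1(x)}, \dots, \frac{p_4(z)}{p_4(x)}\right) \in \R^5 \; ,
$$
with coordinates numbered from $0$. Coordinate $k$ of $\widehat z$ is within a
factor $2$ of $100^{\Delta_k(z)}$. By \eqref{equation:dominant}, coordinate $i$ of
$\widehat z^{\,i}$ is at least $25$ times each of its other coordinates. Divide
$\widehat z^{\,i}$ by its coordinate $i$, and use the five resulting vectors as the
columns of a matrix $\mathrm{Id} + E$. The matrix $E$ has zero diagonal and entries
in $[0,1/25]$. Thus $\lambda = (\mathrm{Id}+E)^{-1}\mathbf{1}$ exists, and
$$
\|\lambda - \mathbf{1}\|_\infty \le \sum_{k \ge 1} (4/25)^k < 1 \; .
$$
So $\widehat x = \mathbf{1}$ is a positive combination of
$\widehat z^{\,0},\dots,\widehat z^{\,4}$. Coordinate $0$ shows that the coefficients
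add up to one. Hence $p(x) \in \conv\{p(z^0),\dots,p(z^4)\} \subseteq K$, which
contradicts $x \notin S$.
\end{proof}

\begin{lemma}[Cover by unions of cells]
\label{lemma:cover}
For every $\theta$ and every $K \in C_4$, some union of cells $U$ satisfies
$d_{P_\theta}(K,U) \le 11/L$.
\end{lemma}

\begin{proof}
Draw $X$ from $P_\theta$, and draw $X'$ independently from $P_\theta$ conditioned
on the cell of $X$. Let $x$ and $x'$ be their items. Separately, choose independent
uniform points $p(z) \in Q_z$ for all items $z$, and let $S = \{z : p(z) \in K\}$.
Given $x$ and $x'$ with $x \neq x'$, the pair $(X,X')$ has the same distribution as
$(p(x),p(x'))$.

For every choice of $p$, Lemmas~\ref{lemma:monotone} and~\ref{lemma:convex-monotone}
show that $S$ is within $4/L + 16/b \le 5/L$ of a function that is constant on
cells. Both $x$ and $x'$ have distribution $\mu_\theta$, and they lie in the same
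cell. Therefore
$$
\Pr[K(X) \neq K(X')] \le \Pr[x = x'] + \Pr[S(x) \neq S(x')] \le \frac{2}{b} + \frac{10}{L} \le \frac{11}{L} \; .
$$
Let $\pi$ be the conditional probability of $K$ in the cell of $X$. The left side
equals $\Exp[2\pi(1-\pi)]$, which is at least $\Exp[\min\{\pi,1-\pi\}]$. The last
quantity is $d_{P_\theta}(K,U)$ when $U$ is the union of the cells with $\pi \ge 1/2$.
\end{proof}

There are at most $m/L^2$ cells, so Proposition~\ref{proposition:majority} gives
the following bound. It holds for arbitrary labels.

\begin{corollary}[Known distribution]
\label{corollary:known}
For every $\theta$ there is an algorithm with the following property. For any
random labeled example $(X,Y)$ with $X \sim P_\theta$, its expected error after $m$
examples is at most $\inf_{K \in C_4} \Pr[K(X) \neq Y] + 12/L$. In particular,
$r^*(P_\theta,m) \le 12/L$.
\end{corollary}

This algorithm needs only a polynomial amount of unlabeled data. Join two colored
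items with the same window if they have the same $x^-$ or the same $x^+$. By the
product structure in the proof of Lemma~\ref{lemma:monotone}, the connected
components are the cells. So it suffices to see one point from each box in the
support, and for fixed $L$ this takes $O(m^2 \log m)$ unlabeled examples with high
probability.

\begin{theorem}[Unknown distribution]
\label{theorem:gap}
Let $d \ge 4$, $L \ge 1$, $m \ge 8^{9^L}$ and $M \le m^{1+3^{-L}}$. For every
distribution-independent algorithm $A$ for $C_d$ there is a distribution $P$ with
$$
r^*(P,m) \le \frac{12}{L} \qquad \text{and} \qquad r(A,P,M) \ge \frac14 \; .
$$
If $d = 4$, then $P$ has a density.
\end{theorem}

The idea is to use the color as the label. The two colors can be separated by a
convex set, and there are many more keys than cells. With $M$ examples, a test
point is still likely to share no key with the sample. In that case its color is a
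fair coin.

\begin{proof}[Proof of Theorem~\ref{theorem:gap}]
It suffices to treat $d = 4$. For larger $d$ we place the distribution in a
four-dimensional subspace, which every convex set meets in a convex set.

Let $K_\theta$ be the convex hull of the boxes of all items of color $1$. We check
that it misses $Q_x$ whenever $x$ has color $0$. The linear function
$z \mapsto \sum_i z_i/100^{h_i(x)}$ is at most $8$ on $Q_x$. An item $y$ of color
$1$ is not a restriction of $x$, so \eqref{equation:order-weak} gives
$h_i(y) \ge h_i(x) + 1$ for some $i$. The function is therefore at least $100$ on
$Q_y$, and hence on $K_\theta$. Thus $K_\theta$ labels each point in the support of
$P_\theta$ with the color of its item.

Choose $\theta$ uniformly at random. Draw $M$ examples and a test point from
$P_\theta$, and let their items be $x_1,\dots,x_M$ and $x$. The item $x$ has at
most $2^L$ keys. By Lemma~\ref{lemma:uniform}(b) and \eqref{equation:parameters},
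the probability that it shares a key with some $x_i$ is at most
$$
M \cdot 2^L \cdot \frac{4}{b^{n+1}} \le \frac12 \; .
$$

Condition on the labeled sample and on the test point, and suppose that no key is
shared. By Lemma~\ref{lemma:uniform}, the probability $\mu_\theta(z)$ of a colored
item $z$ depends only on its window. The position of a point inside its box
carries no further information about $\theta$. Hence $\theta$ is conditionally
uniform on the assignments under which each $x_i$ has its observed color and $x$
has some color. Flipping $\theta$ on all keys of $x$ is a bijection of this set of
assignments, and it changes the color of $x$. So $A$ errs on the test point with
conditional probability $1/2$.

The expected error of $A$ on the target $K_\theta$, averaged over $\theta$, is thus
at least $1/4$. Take a $\theta$ for which it is at least $1/4$, put $P = P_\theta$,
and apply Corollary~\ref{corollary:known}.
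\end{proof}

Given $\kappa$, take $L > 48\kappa$, a sufficiently large $m$, and $M = \kappa m$.
The theorem shows that $C_d$ has a gap for every $d \ge 4$. If instead we take
$L = \lfloor \log_9 \log_8 m \rfloor$, the two errors differ by a factor
$\Omega(\log \log m)$, for any $M \le m \cdot 8^{\sqrt{\log_8 m}}$.

The distribution in Theorem~\ref{theorem:gap} depends on $m$. The next corollary
shows that the gap remains when the distribution is fixed and the error tends to
zero.

\begin{corollary}[One distribution]
\label{corollary:one}
Let $d \ge 4$. For every distribution-independent algorithm $A$ there are a
distribution $P$ and sample sizes $k_L \to \infty$ such that $r^*(P,k_L) \to 0$ and
$$
r(A,P,Lk_L) \ge \frac{L}{75} \cdot r^*(P,k_L) \qquad \text{for infinitely many $L$.}
$$
\end{corollary}

\begin{proof}
Again let $d = 4$. Put $w_L = 1/((e-1)L!)$. These weights add up to one, and
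$\sum_{i > L} w_i \le w_L/L$. Let $P = \sum_L w_L P^{(L)}$, where $P^{(L)}$ is a
translate of the distribution $P_{\theta_L}$ with parameters $(L,m_L)$. We place
the boxes of different components in disjoint balls. Put
$k_L = \lceil m_L/w_L^2 \rceil$. Choose the numbers $m_L \ge 8^{9^L}$ in order, each
so large that two conditions hold.
\begin{enumerate}
\item[(i)] $Lk_L \le m_L^{1+3^{-L}}$.
\item[(ii)] The boxes of the first $L-1$ components can be cut into at most
$m_L/L^2$ pieces so that, in each box, every convex set differs from a union of
pieces on at most a fraction $w_L/L$ of the volume.
\end{enumerate}
Condition (ii) can be met because the boundary of a convex set meets only $O(g^3)$
of the $g^4$ cells of a regular grid on a box.

Take as cells these pieces, the cells of $P^{(L)}$, and one cell for everything
else. There are at most $3m_L/L^2$ cells. By Lemma~\ref{lemma:cover}, every convex
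set is within $13w_L/L$ of a union of cells. Proposition~\ref{proposition:majority}
gives $r^*(P,k_L) \le 15w_L/L$.

Let the target be the translate of $K_{\theta_L}$, and give $A$ a sample of size
$Lk_L$ from $P$. Let $R_L \in [0,1]$ be its expected error measured under $P^{(L)}$.
Choose $\theta_1,\theta_2,\dots$ independently and uniformly. Examples from the
other components are negative and independent of $\theta_L$. So (i) and the proof
of Theorem~\ref{theorem:gap} give $\Exp[R_L] \ge 1/4$. By Fatou's lemma,
$\Exp[\limsup_L R_L] \ge 1/4$. Fix a choice of the $\theta_L$ for which
$R_L \ge 1/5$ infinitely often. For those $L$ we have $r(A,P,Lk_L) \ge w_L/5$.
\end{proof}

\section{The convex hull}
\label{section:hull}

In this section we compare the hull with the best algorithm that knows the
distribution. The main step is a lower bound on $r^*$ in terms of overlap. It uses
no geometry.

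\begin{theorem}[Overlap bound]
\label{theorem:overlap}
Let $C$ be a class of measurable sets closed under finite intersections. Let
$K,K_1,\dots,K_k \in C$, put $U_i = K \setminus K_i$, and let
$w = P(U_1 \cup \dots \cup U_k)$. Suppose that $P(U_i) \le s \le 1$ for all $i$, and
that $\sum_i P(U_i) \le \rho w$ for some $\rho \ge 1$. Then
$$
r^*(P,m) \ge \frac{w(1-s)^m}{32 \log_2(4\rho)} \; .
$$
\end{theorem}

\begin{proof}
Let $a(x)$ be the number of sets $U_i$ that contain $x$. By Markov's inequality,
the points with $1 \le a(x) \le 2\rho$ have probability at least $w/2$. This range
is covered by at most $\log_2(4\rho)$ dyadic intervals. So for some integer
$j \ge 0$, the set $V = \{x : 2^j \le a(x) < 2^{j+1}\}$ satisfies
$$
P(V) \ge \frac{w}{2\log_2(4\rho)} \; .
$$
Put $p = 2^{-j-2}$, so that $1/4 \le p\,a(x) < 1/2$ on $V$. Select each index $i$
independently with probability $p$. Let the target be $K$ with all selected sets
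$U_i$ removed. This target belongs to $C$.

Fix an algorithm and a point $x \in V$, and condition on the unlabeled sample. Call
an index $i$ \emph{free} if the sample misses $U_i$. Let $a'$ be the number of free
indices with $x \in U_i$. The labels do not depend on which free indices are
selected, so neither does the prediction at $x$.

With probability at least $1 - p\,a(x) \ge 1/2$, no non-free set containing $x$ is
selected. Condition on any such selection of the non-free indices. Then $x$ is
negative with probability $\pi = 1 - (1-p)^{a'}$, and
$$
\frac{pa'}{2} \le pa'(1-p)^{a'-1} \le \pi \le pa' \le \frac12 \; .
$$
Either prediction is wrong with probability at least $\pi$. Given the unlabeled
sample, the algorithm therefore errs at $x$ with probability at least $pa'/4$.

Each index is free with probability at least $(1-s)^m$, so
$\Exp[a'] \ge a(x)(1-s)^m$. The overall probability of an error at $x$ is thus at
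least $(1-s)^m/16$. Integrate over $V$, and note that the error on the worst target
is at least the error on the random one.
\end{proof}

We apply this bound to the small caps of a convex set. For $d \ge 2$ and
$0 < t \le 1$, write
$$
\Lambda_d(t) = 1 + \left(\lfloor d/2 \rfloor - 1\right) \ln(1/t) \; .
$$
Note that $\Lambda_2 = \Lambda_3 = 1$.

\begin{lemma}[The wet part is hard to learn]
\label{lemma:wet}
For every $d \ge 2$ there is a constant $B'_d$ such that, for every $P$, every
$K \in C_d$, every $m \ge 1$ and every $t \in (0,1/4]$,
$$
P\left(\{x \in K : \delta_K(x) < t\}\right) \le B'_d \, \Lambda_d(t) \, e^{4tm} \cdot r^*(P,m) \; .
$$
\end{lemma}

\begin{proof}
Let $W$ be the set on the left, and assume $P(W) > 0$. It is the union of the caps
$K \cap H$ over all open halfspaces $H$ with $P(K \cap H) < t$. By Lindel\"of's
theorem, countably many of these caps cover $W$. So finitely many of them have a
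union of probability $w \ge P(W)/2$.

If $w < t$, put all their halfspaces in one group. Otherwise, group them by
Lemma~\ref{lemma:grouping}, applied to the restriction of $P$ to $K$. Let $K_i$ be
$K$ with the halfspaces of group $i$ removed. Then $K_i \in C_d$, and
$U_i = K \setminus K_i$ has probability at most $2t$. If $w \ge t$, then
$$
\sum_i P(U_i) \le 2t \cdot G_d (w/t)^{\lfloor d/2 \rfloor} \le \rho w \; ,
\qquad \text{where } \rho = 2G_d \, (1/t)^{\lfloor d/2 \rfloor - 1} \; .
$$
If $w < t$, the sum equals $w$ and is again at most $\rho w$. Apply
Theorem~\ref{theorem:overlap} with $s = 2t$. The lemma follows because
$(1-2t)^m \ge e^{-4tm}$ and $\log_2(4\rho) = O_d(\Lambda_d(t))$.
\end{proof}

\begin{theorem}[Optimality of the hull]
\label{theorem:hull}
For every $d \ge 2$ there is a constant $B_d$ such that, for every distribution $P$
on $\R^d$ and every $m \ge 1$,
$$
r\left(\Hull,P,48(d+1)m\right) \le B_d \left(1 + \left(\lfloor d/2 \rfloor - 1\right)\ln(4m)\right) \cdot r^*(P,m) \; .
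$$
In particular, for $d \le 3$ we have $r(\Hull,P,192m) \le B \cdot r^*(P,m)$ with an
absolute constant $B$.
\end{theorem}

\begin{proof}
Fix a target $K$ and let $M = 48(d+1)m$. By Lemma~\ref{lemma:depth},
\begin{equation}
\label{equation:miss}
q_M(x) \le e^{1 - 16m\delta_K(x)} \; .
\end{equation}
We bound $\int_K q_M \, dP$ by splitting $K$ according to depth.

For $i = 1,\dots,m$, consider the points with
$\frac{i-1}{4m} \le \delta_K(x) < \frac{i}{4m}$. They satisfy $q_M(x) \le e^{5-4i}$.
By Lemma~\ref{lemma:wet} with $t = \frac{i}{4m}$, their probability is at most
$B'_d \Lambda_d(\frac{1}{4m}) e^i r^*(P,m)$. Since $\sum_{i \ge 1} e^{5-3i} < 8$, the
points of depth less than $1/4$ contribute at most
$8B'_d \Lambda_d(\frac{1}{4m}) \, r^*(P,m)$.

For the points of depth at least $1/4$ there are two cases.

Case 1: Some point $z$ has probability $p > 3/4$. Any other point lies in an open
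halfspace that avoids $z$, so its depth is less than $1/4$. The point $z$
contributes at most $p(1-p)^M$. By Proposition~\ref{proposition:two-targets},
applied to $\{z\}$, this is at most $2r^*(P,m)$.

Case 2: No point has probability more than $3/4$. Start with a half-open box of
probability more than $4/5$. Bisect it repeatedly, cycling through the coordinates
and keeping the heavier half. The probabilities converge to a limit of at most
$3/4$. So the first box of probability at most $4/5$ exists, and its probability
exceeds $2/5$. It contains a closed box whose probability is also in $(2/5,4/5]$.
By Proposition~\ref{proposition:two-targets},
$r^*(P,m) \ge 5^{-(m+1)} \ge e^{-4m}$. By \eqref{equation:miss}, the points of depth
at least $1/4$ contribute at most $e^{1-4m} \le e \cdot r^*(P,m)$.

This proves the inequality with $B_d = 8B'_d + e$. The last statement follows for
$d = 2,3$. It follows for $d = 1$ by viewing the line as a subset of the plane.
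\end{proof}

Theorems~\ref{theorem:gap} and~\ref{theorem:hull} together show that $C_d$ has no
gap if and only if $d \le 3$. In these dimensions we can also write down the
optimal learning curve of every distribution. Define
$$
\Psi(P,m) = \sup_{K \in C_d} \int_K \left(1 - \delta_K(x)\right)^m dP(x) \; .
$$

\begin{corollary}[Optimal rate]
\label{corollary:formula}
For $d \le 3$, every distribution $P$ on $\R^d$ and every $m \ge 1$,
$$
\Psi(P,192m) \le B \cdot r^*(P,m) \qquad \text{and} \qquad r^*(P,24m) \le e \cdot \Psi(P,m) \; .
$$
\end{corollary}

\begin{proof}
Write $\delta = \delta_K(x)$. If the sample misses a cap that contains $x$, then the
hull misses $x$. So $q_M(x) \ge (1-\delta)^M$, and the first inequality follows from
Theorem~\ref{theorem:hull}.

For the second, we show that $q_{24m}(x) \le e(1-\delta)^m$. If $\delta \le 3/4$,
this follows from Lemma~\ref{lemma:depth} and $e^{-2\delta} \le 1-\delta$. Otherwise,
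take a hyperplane through $x$ that has probability zero outside $x$; a random
hyperplane through $x$ has this property almost surely. Both closed halfspaces that
it bounds have probability at least $\delta$. Hence $P(\{x\}) \ge 2\delta - 1$, and
$q_{24m}(x) \le (2-2\delta)^{24m} \le (1-\delta)^{12m}$.
\end{proof}

\section{Conclusion and open problems}
\label{section:conclusions}

For convex sets in at most three dimensions, an algorithm that discards the
negative examples and knows nothing about the distribution is optimal, up to
constants, under every distribution. From four dimensions on, unlabeled data can
save a polynomial factor in labels. The classes $C_3$ and $C_4$ both have infinite
Vapnik-Chervonenkis dimension. The proofs distinguish them by how their small caps
can overlap. Three questions remain open.

First, for fixed $d \ge 4$, the largest factor that can be gained in the error is
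between $\Omega(\log\log m)$ and $O(\log m)$. We do not know its exact order.

Second, we have no matching upper bound on the saving in labels when the errors
must agree up to a constant factor. Is there, for each $d$, a constant $\kappa$ with
$r(\Hull,P,(2m)^\kappa) \le \kappa \cdot r^*(P,m)$ for all $P$ and $m$?

Third, our separation holds in the agnostic model, but our upper bounds assume that
the labels come from a convex set. We do not know whether unlabeled data help to
learn convex sets agnostically in dimensions two and three.

\appendix

\section{Depth and random hulls}
\label{section:depth}

We prove Lemma~\ref{lemma:depth}. Like \citet{HLO23}, we follow the point of the
hull that is nearest to $x$.

\begin{proof}[Proof of Lemma~\ref{lemma:depth}]
Let $\delta = \delta_K(x)$. We may assume $\delta > 0$. Let $D_k$ be the distance
from $x$ to $\conv(K \cap \{X_1,\dots,X_k\})$, with $D_k = \infty$ if this hull is
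empty. We bound $\Pr[D_{k+1} < D_k]$ from both sides.

Suppose that $0 < D_k < \infty$, and let $y$ be the point of the hull nearest to
$x$. The open halfspace $H = \{z : \langle z-y, x-y \rangle > 0\}$ contains $x$, so
$P(K \cap H) \ge \delta$. If $X_{k+1} \in K \cap H$, a small step from $y$ toward
$X_{k+1}$ decreases the distance to $x$. If $D_k = \infty$, any $X_{k+1} \in K$
decreases the distance, and $P(K) \ge \delta$. Hence
$\Pr[D_{k+1} < D_k] \ge \delta \, q_k(x)$.

By Carath\'eodory's theorem, the nearest point of a non-empty hull is a convex
combination of at most $d+1$ sample points. So among $k+1$ sample points, there are
at most $d+1$ whose individual removal increases the distance. By symmetry,
$\Pr[D_{k+1} < D_k] \le (d+1)/(k+1)$.

For $k = \lfloor e(d+1)/\delta \rfloor$, the two bounds give $q_k(x) \le 1/e$. A
sample of size $M$ contains $\lfloor M/k \rfloor$ disjoint blocks of size $k$.
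Therefore
$$
q_M(x) \le e^{-\lfloor M/k \rfloor} \le e^{1 - M/k} \le \exp\left(1 - \frac{M\delta}{3(d+1)}\right) \; .
$$
\end{proof}

\section{Grouping caps}
\label{section:grouping}

We derive Lemma~\ref{lemma:grouping} from the following published result.

\begin{theorem}[Shallow cutting lemma, \citealp{Matousek92}]
\label{theorem:cutting}
Let $d \ge 2$ and $1 \le k \le n$, and take $n$ non-vertical hyperplanes in general
position in $\R^d$. The set of points with at most $k$ hyperplanes strictly below
them can be covered by $O_d((n/k)^{\lfloor d/2 \rfloor})$ closed, possibly
unbounded, simplices such that the interior of each simplex meets at most $k$ of
the hyperplanes.
\end{theorem}

\begin{proof}[Proof of Lemma~\ref{lemma:grouping}]
Let the halfspaces be $H_1,\dots,H_N$. Divide their union into regions according to
which halfspaces contain a point, and let $R$ be the number of non-empty regions.
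Choose $\eta \in (0,t]$ so small that $\eta R \le w$ and $\mu(H_i) + \eta R \le t$
for all $i$.

Pick a representative point in each region. Shift each $H_i$ slightly inward, to a
halfspace $H_i'$ that contains the same representatives and has none on its
boundary. Replace the representative of a region of measure $\omega$ by
$\lceil \omega/\eta \rceil$ generic points, so close to it that they lie in the same
halfspaces $H_i'$. Let $Z$ be the resulting set and $n = |Z|$. Then
$w/\eta \le n \le 2w/\eta$. Each $H_i'$ contains at most $k = \lfloor t/\eta \rfloor$
points of $Z$. We have $1 \le k \le n$ and $n/k \le 4w/t$. For every set of indices
$J$,
\begin{equation}
\label{equation:discretization}
\mu\Big(\bigcup_{i \in J} H_i\Big) \le \eta \, \Big|Z \cap \bigcup_{i \in J} H_i'\Big| \; .
\end{equation}

A sufficiently small perturbation of $H_i'$ does not change $Z \cap H_i'$. We may
therefore assume that each $H_i'$ lies below or above a non-vertical hyperplane. We
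group the halfspaces of the first kind. Those of the second kind are grouped
separately in the same way, after a reflection.

Write points of $\R^d$ as $z = (\bar z,z_d)$. Map the halfspace
$\{z : z_d < \langle a,\bar z \rangle + a_0\}$ to the point $(a,a_0)$. Map each
$z \in Z$ to the hyperplane $z^* = \{(a,a_0) : a_0 = z_d - \langle a,\bar z \rangle\}$.
Then $z$ lies in a halfspace exactly when $z^*$ passes strictly below the
corresponding point. Apply Theorem~\ref{theorem:cutting} to the hyperplanes $z^*$.
The simplices cover a neighborhood of the point of each $H_i'$. After another small
perturbation, each such point lies in the interior of a simplex. Assign each
halfspace to one such simplex. This gives $O_d((w/t)^{\lfloor d/2 \rfloor})$ groups.

Consider a simplex with a non-empty group. If $z$ lies in a halfspace of the group,
then $z^*$ either meets the interior of the simplex or passes below all of that
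interior. There are at most $k$ hyperplanes of the first type. There are also at
most $k$ of the second type, since their points lie in every halfspace of the group.
So the union of the group contains at most $2k$ points of $Z$. By
\eqref{equation:discretization}, the union of the corresponding halfspaces $H_i$ has
measure at most $2k\eta \le 2t$.
\end{proof}

\end{document}
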